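\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\title{On the attainable effective widths of\\ confidence sequences for bounded means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective width of a confidence sequence (CS) is the smallest width that it reaches within a given expected number of observations. For bounded means, Shekhar and Ramdas proved a lower bound on this quantity, which a betting CS matches up to a constant factor and a logarithmic term. We determine how far this gap can be closed, for small widths, variances bounded away from zero, and error probabilities $\alpha\le1/4$.
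\textbf{(i)} A target prescribes a sample size, per unit of variance, for every mean and every width $w$. We show that a target can be met if and only if an explicit deterministic game has value at most $\alpha$. The equivalence holds up to an arbitrarily small relative error, $O(w^{-2})$ extra observations, and a factor $1-2\alpha$.
\textbf{(ii)} The lower bound covers every CS that is valid on a single exponential family, and the upper bound uses mixtures of bets. Hence, as $\alpha\to0$, every such CS is matched to first order by a distribution-free betting CS, simultaneously at all means in a compact interval and all small widths.
\textbf{(iii)} On a self-similar set of means, the optimal worst-case effective width is, up to the same slack, $\sigma\sqrt{2/n}\,\max\{\sqrt A+\sqrt{A+B},\,b\sqrt{A+B}\}$. Here $A=\log(1/\alpha)$, $B$ is an iterated-logarithm term, and $b\in(1,2]$ measures how nearly the set contains a three-term arithmetic progression.
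\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ from a distribution $P$ on $[0,1]$ with mean $\mu$ and variance $\sigma^2$. A level-$(1-\alpha)$ confidence sequence (CS) reports a set $C_n$ after each observation, in such a way that $\Prob(\forall n:\mu\in C_n)\ge1-\alpha$. To compare CSs with random widths, Shekhar and Ramdas~\cite{SR} introduced the \emph{effective width}
\[
w_e(n,P)=\inf\{w>0:\E_P[T_w]\le n\},\qquad T_w=\inf\{n\ge1:|C_n|\le w\},
\]
where $|C_n|$ is the diameter of $C_n$. They bounded $w_e$ from below for every CS, and from above for a betting CS of Waudby-Smith and Ramdas~\cite{WSR}. Write $A=\log(1/\alpha)$, and measure small widths in units of $\sigma\sqrt{2/n}$. For small $\alpha$, their lower bound is about $\sqrt A$ and their upper bound is about $2\sqrt{2A+4\log n}$. They asked whether the constant factor and the logarithmic term can be removed.

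The answer depends on how many goals a CS must meet at once. At any one prescribed mean, it can have effective width $O(n^{-1/2})$. However, discarding a candidate value $m$ quickly when the true mean is near $m$ uses up part of the error probability available at $m$. Different means and different widths compete for this budget. We therefore ask which \emph{functions} $(\mu,w)\mapsto\E[T_w]/\sigma^2$ a single CS can attain.

\paragraph{Overview of results.} Throughout, widths are small, variances are bounded below, and $\alpha\le1/4$. Given a target function $t$, we define a game on nested intervals. In each round, Nature presents a mean $y$ and two candidates $x\le y\le z$. The statistician pays to discard one of the candidates, and play continues in a small neighborhood of the discarded one. If $V(t)$ is the value of this game, then the criterion for attaining $t$ is
\[
V(t)\le\alpha .
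\]
It plays the role that Kraft's inequality plays for code lengths. Theorem~\ref{thm:lower} shows that it is necessary for every CS, and Theorem~\ref{thm:upper} shows that it is sufficient for a betting CS. Both statements are nonasymptotic, and their constants do not depend on $\alpha$ or $t$. They differ by an arbitrarily small relative error, by $O(w^{-2})$ observations, and, for expectations, by a factor $1-2\alpha$. Consequently, for small $\alpha$, any competing CS is matched by a betting CS with no factor of two and no logarithmic term (Corollary~\ref{cor:complete}).

We then evaluate the game. Suppose that a CS should be narrow at all means in a set $S$, over a given range of widths. Let $M$ be the largest number of dyadic scales in that range at which $S$ is seen from one point. In the units above, and up to the same slack, the optimal width lies between
\[
\sqrt A+\sqrt{A+\log M}\qquad\text{and}\qquad 2\sqrt{A+\log M}
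\]
for every $S$ (Theorem~\ref{thm:anyset}). Thus $\log M$ is the correct replacement for $\log n$. For self-similar $S$, Theorem~\ref{thm:selfsimilar} identifies the optimum as
\[
\max\big\{\sqrt A+\sqrt{A+B},\ b(S)\sqrt{A+B}\big\},
\]
where $B\approx\log\log n$ and $b(S)\in(1,2]$ is a geometric constant. So the factor of two is necessary when $A$ dominates, while any factor in $(1,2]$ can be the optimal one when $B$ dominates.

\paragraph{Related work.} At a fixed sample size and a fixed level, the optimal first-order width is now known to be attainable for bounded means, also by betting~\cite{Ming,MTR}. In the sequential setting, Farrell~\cite{Farrell} and Robbins and Siegmund~\cite{RS} found the iterated-logarithm cost of testing one null against nearby alternatives. Chen, Li and Qiao~\cite{CLQ} expressed this cost, up to constants, as an entropy over scales. Mixtures of bets that attain the iterated-logarithm width are due to Orabona and Jun~\cite{OJ}, following Robbins~\cite{Robbins}.

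The closest work is by Orabona~\cite{Orabona}. For a class of regular priors, he obtains sharp expected rejection times and sharp expected times to reach a given width as $\alpha\to0$. He also proves that a cost of the form $A+B$ is minimax for testing one null over a range of scales. His testing results allow vanishing variances, which ours do not. The value $2\sqrt{A+B}$ that we find when $S$ is an interval is the two-sided form of this cost. Our contribution is the criterion for arbitrary mean-dependent targets, the matching construction, and the smaller optimal widths that result.

Two further ideas come from elsewhere. Duchi and Haque~\cite{DH} accumulate testing errors along one fixed binary tree of parameters, and obtain a minimax lower bound of order $\sqrt{\log\log n/n}$. Our game optimizes over such trees, and includes a third point at each node. Our construction finances each bet by the drop in the value of the game, in the spirit of Littlestone's standard optimal algorithm~\cite{Littlestone}.

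\paragraph{Outline of the paper.} Section~\ref{sec:prelim} sets up the problem and the game. Section~\ref{sec:main} states the matching bounds, and Section~\ref{sec:examples} instantiates them. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $[v\pm r]$ for $[v-r,v+r]$. The \emph{scale} of $d>0$ is the integer $k$ with $2^{-k-1}<d\le2^{-k}$. The empty set has width zero. We always assume $0<\alpha\le1/4$, and we put $A=\log(1/\alpha)$.

\subsection{Distributions and confidence sequences}

Fix a nondegenerate distribution $\nu$ on $[0,1]$. The means of its exponential tilts fill an open interval $\Theta$. Let $P_m$ be the tilt with mean $m\in\Theta$, and let $\sigma_m^2$ be its variance. We write $\Prob_m$ and $\E_m$ for sampling from $P_m$, and call $(P_m)$ the \emph{reference family}. The Bernoulli distributions are one example.

Fix also a compact interval $J\subset\Theta$ and a number $0<\sigma_0\le\min_{y\in J}\sigma_y$. For $S\subset J$, let $\cP(S)$ be the set of all distributions on $[0,1]$ with mean in $S$ and variance at least $\sigma_0^2$. Constants may depend on $\nu$, $J$ and $\sigma_0$ without mention. They never depend on $\alpha$.

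Our lower bounds apply to every CS that is valid on the reference family, including CSs that use an independent random seed. Our upper bounds use the following procedures.

\begin{definition}[Mixture betting CS]
Given probability measures $\pi_m$ on $[-1,1]$ that depend measurably on $m$, set
\[
W_n(m)=\int\prod_{i=1}^n\big(1+\lambda(X_i-m)\big)\,\pi_m(d\lambda),\qquad
C_n=\Big\{m\in[0,1]:\max_{i\le n}W_i(m)<1/\alpha\Big\}.
\]
\end{definition}

At the true mean, $W_n$ is a nonnegative martingale starting at one. By Ville's inequality, this CS has level $1-\alpha$ for every distribution on $[0,1]$. We work with universally completed $\sigma$-fields, so that $|C_n|$ is measurable.

\subsection{Targets and the exclusion game}

\begin{definition}[Target]
Let $S\subset J$ be nonempty and let $w_0>0$. A \emph{target} is a function $t:S\times(0,w_0]\to(0,\infty]$ that is nonincreasing in its second argument.
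\end{definition}

A target asks that width $w$ be reached within $2\sigma^2t(\mu,w)$ observations. No regularity in $\mu$ is assumed, and the value $\infty$ imposes no requirement.

\begin{definition}[Exclusion game]
Fix a target $t$ and a resolution $\eps\in(0,1/10]$. A \emph{fork} is a triple of reals $x\le y\le z$ with $y\in S$ and \emph{span} $w=z-x\in(0,w_0]$. An end $v\in\{x,z\}$ is \emph{admissible} if $|y-v|\ge\eps w$, and its \emph{cost} is
\[
c(v)=\exp\big(-t(y,w)\,(y-v)^2\big).
\]
The fork \emph{fits} in an interval $I$ if $[x-\eps^2w,\,z+\eps^2w]\subset I$.

The state of the game is an interval, called the \emph{arena}. In each round, Nature picks a fork that fits in the arena. The statistician picks an admissible end $v$ and pays $c(v)$, and the arena becomes $[v\pm\eps^2w]$. Define $V^{0}\equiv0$ and
\[
V^{r+1}(I)=\sup_{\text{forks fitting in }I}\ \min_{v\text{ admissible}}\big\{c(v)+V^{r}([v\pm\eps^2w])\big\},
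\]
with $\sup\emptyset=0$. Put $V_\eps(t;I)=\sup_rV^r(I)$. The \emph{value} of the target is $V_\eps(t)=V_\eps(t;\R)$.
\end{definition}

To interpret the rules, note that a set of width less than $w$ cannot contain both $x$ and $z$. If $v$ is discarded on time when the mean is $y$, then it is wrongly discarded with probability about $c(v)$ when the mean is $v$. Since the arenas are nested, all payments are charged to one point.

\begin{lemma}\label{lem:game}
The following statements hold.
\begin{enumerate}
\item[(a)] $V_\eps(t;I)$ is nondecreasing in $I$. Every fork that fits in $I$ has an admissible end $v$ with $V_\eps(t;I)\ge c(v)+V_\eps(t;[v\pm\eps^2w])$.
\item[(b)] If $V_\eps(t)\le\alpha$, then $t(y,w)\ge4A/w^2$ for all $y$ and $w$.
\item[(c)] For $K\ge0$, we have $V_\eps(t+K/w^2)\le e^{-K\eps^2}V_\eps(t)$.
\item[(d)] Consider a finite play with middle points $y_i$ and chosen ends $v_i$. Let $m$ belong to the last arena, and put $d_i=|y_i-m|$. Then $d_i/|y_i-v_i|\in[1\pm\eps]$ and $d_{i+1}\le d_i/4$.
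\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $V^r(I)$ is nondecreasing in $r$ and $I$, so (a) follows by letting $r\to\infty$ in the recursion. For (b), use the fork $(y-w/2,y,y+w/2)$. For (c), note that the cost of every admissible end is multiplied by at most $e^{-K\eps^2}$. For (d), let $w_i$ be the spans. Then $|m-v_i|\le\eps^2w_i\le\eps|y_i-v_i|$. Hence $d_i\ge(1-\eps)\eps w_i$, whereas $d_{i+1}\le2\eps^2w_i$.
\end{proof}

\section{Non-asymptotic characterization of attainable targets}\label{sec:main}

\subsection{Lower bound for any CS}

We first show that the error probability of a CS must pay for the whole game.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/10]$ there are $\delta>0$ and $K<\infty$ with the following property. Let $t$ be a target with $w_0\le\delta$. Suppose that a level-$(1-\alpha)$ CS for the reference family satisfies
\begin{equation}\label{eq:hyp}
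\Prob_y\big(T_{(1-2\eps)w}\le2\sigma_y^2\,t(y,w)\big)\ge2\alpha+2\eps\qquad\text{for all }y\in S,\ w\le w_0 .
\end{equation}
Then
\[
V_\eps\big((1+4\eps)\,t+K/w^2\big)\le\alpha .
\]
\end{theorem}

By Markov's inequality, condition~\eqref{eq:hyp} holds whenever
\begin{equation}\label{eq:hypmean}
\E_y\big[T_{(1-2\eps)w}\big]\le(1-2\alpha-2\eps)\cdot2\sigma_y^2\,t(y,w)\qquad\text{for all }y\in S,\ w\le w_0 .
\end{equation}

\noindent\emph{Proof outline of Theorem~\ref{thm:lower}.} The CS supplies a strategy for the statistician. For each fork, there is an admissible end such that \emph{every} point near it is discarded on time with probability at least $\alpha+\eps$. She picks this end. A point $m$ in the last arena is then discarded quickly under each of the means $y_1,y_2,\ldots$ that Nature played. These rejections occur at essentially different times, so their probabilities under $P_m$ add up to $O(\alpha)$. The details are in Appendix~\ref{app:lower}.\hfill$\square$

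\subsection{Targets achieved by betting CSs}

Conversely, a small value can be turned into a betting strategy.

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/10]$ there are $\delta>0$ and $K<\infty$ with the following property. Let $t$ be a target with $w_0\le\delta$ and $V_\eps(t)\le\alpha$. Then there is a level-$(1-\alpha)$ mixture betting CS such that
\[
\E_P\Big[\big(T_w-(1+10\eps)\,2\sigma^2t(\mu,w)\big)_+\Big]\le K/w^2
\]
for all $P\in\cP(S)$ and $w\le w_0$ with $t(\mu,w)<\infty$. Here $\mu$ and $\sigma^2$ are the mean and variance of $P$.
\end{theorem}

\noindent\emph{Proof outline of Theorem~\ref{thm:upper}.} As an arena shrinks around a candidate $m$, its value decreases from at most $\alpha$. We let the mass that $\pi_m$ puts on bets of size about $2^{-k}$ be proportional to the decrease near scale $k$. These decreases telescope. By Lemma~\ref{lem:game}(a), one end of every fork receives enough mass to be discarded on time. The details are in Appendix~\ref{app:upper}.\hfill$\square$

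\begin{remark}
By Lemma~\ref{lem:game}(b), the term $K/w^2$ is negligible as $\alpha\to0$. It is also negligible at fixed $\alpha$ wherever $w^2t(\mu,w)\to\infty$. The factor $1-2\alpha$ enters only through~\eqref{eq:hypmean}. If $\E[T_w]$ is replaced by a fixed $q$-quantile of $T_w$ with $2\alpha<q<1$, the two theorems match without this factor.
\end{remark}

Applying the theorems in turn compares betting with an arbitrary competitor.

\begin{corollary}\label{cor:complete}
For every $\eta\in(0,1)$ there are $\delta,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. Given any level-$(1-\alpha)$ CS for the reference family, there is a level-$(1-\alpha)$ mixture betting CS with
\[
\frac{\E_P[T^{\mathrm{bet}}_w]}{\sigma^2}\le(1+\eta)\,\frac{\E_\mu[T_{(1-\eta)w}]}{\sigma_\mu^2}\qquad\text{for all }P\in\cP(J),\ w\le\delta .
\]
In particular, $w_e^{\mathrm{bet}}\big((1+\eta)n,P_\mu\big)\le w_e(n,P_\mu)/(1-\eta)$ for all $\mu\in J$ and all $n$ such that the right side is less than $\delta$.
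\end{corollary}

\begin{proof}
Take $S=J$ and $w_0=\delta$, and define $t$ by equality in~\eqref{eq:hypmean}. By Theorem~\ref{thm:lower}, the target $t'=(1+4\eps)t+K/w^2$ has value at most $\alpha$. Apply Theorem~\ref{thm:upper} to $t'$. Since $t'\ge4A/w^2$, both additive terms are at most $\eps\sigma_0^2t$ once $\alpha_0$ is small. The ratio of the two normalized expectations is then at most $1+O(\eps+\alpha)$. Choose $\eps\le\eta/2$ small, and then $\alpha_0$ small.
\end{proof}

\section{Instantiations of the characterization}\label{sec:examples}

Fix a nonempty set $S\subset J$ and a range of widths $[w_1,w_0]$ with $0\le2w_1\le w_0$. Define
\[
\Lambda(S)=\inf_{\text{CS}}\ \sup_{P\in\cP(S)}\ \sup_{w_1\le w\le w_0,\ w>0}\ \frac{w^2\,\E_P[T_w]}{2\sigma^2},
\]
where the infimum is over CSs of level $1-\alpha$ for all distributions on $[0,1]$. Thus $\sigma\sqrt{2\Lambda(S)/n}$ is the best effective width that can be guaranteed on $S$ throughout the range. Coverage is required at all means, including those outside $S$. The lower bounds below remain true if both coverage and the supremum over $P$ are restricted to the reference family.

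\subsection{The logarithmic term}

For $m\in\R$, count the distinct scales of those distances $|y-m|$, $y\in S$, that are positive and lie in $[w_1,w_0]$. Let $M\in\{1,2,\ldots,\infty\}$ be the supremum of this count over $m$.

\begin{theorem}\label{thm:anyset}
For every $\eta\in(0,1/2)$ there are $\delta>0$ and $K<\infty$ such that, for all nonempty $S\subset J$ and all ranges with $w_0\le\delta$,
\[
(1-2\alpha-\eta)\big(\sqrt A+\sqrt{A+\log M}\big)^2-K\ \le\ \Lambda(S)\ \le\ 4(1+\eta)(A+\log M)+K .
\]
\end{theorem}

Hence, as $\alpha\to0$, the order $\sigma\sqrt{A/n}$ of the lower bound in~\cite{SR} is attainable uniformly on $S$ exactly when $M\le\alpha^{-O(1)}$. The proof is in Appendix~\ref{app:anyset}.

\subsection{The factor of two}

Counting scales does not determine the leading constant. Define the \emph{balance} of $S$ by
\[
b(S)=\sup\Big\{\frac{z-x}{\max\{y-x,\,z-y\}}:\ x<y<z\text{ in }S\Big\},
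\]
with $b(S)=1$ if $S$ has fewer than three points. The ratio equals $2$ precisely for an arithmetic progression. Put
\[
B(w)=\log\big(1+\log(w_0/w)\big),\qquad
H(w)=\max\Big\{\sqrt A+\sqrt{A+B(w)},\ b(S)\sqrt{A+B(w)}\Big\}.
\]
We call $S$ \emph{self-similar} if it is compact, has at least two points, and is a finite union of images of itself under contracting similarities.

\begin{theorem}\label{thm:selfsimilar}
For every $\eta\in(0,1/2)$ there are $\delta>0$ and $K<\infty$ such that the following holds for $w_0\le\delta$.
\begin{enumerate}
\item[(a)] For every nonempty $S\subset J$, a single level-$(1-\alpha)$ mixture betting CS satisfies
\[
\frac{w^2\,\E_P[T_w]}{2\sigma^2}\le(1+\eta)H(w)^2+K\qquad\text{for all }P\in\cP(S),\ w\le w_0 .
\]
\item[(b)] If $S\subset J$ is self-similar and $0<2w_1\le w_0$, then
\[
\Lambda(S)\ge(1-2\alpha-\eta)H(w_1)^2-K_S,
\]
where $K_S$ depends only on $S$ and $\eta$.
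\end{enumerate}
\end{theorem}

\noindent\emph{Proof outline of Theorem~\ref{thm:selfsimilar}.} Discarding a candidate far from $S$ ends the game, so the statistician can spend about $\alpha$ on it. This corresponds to a distance $\sqrt A$ from the mean. Near $S$ the game continues, and the budget must last for about $e^B$ rounds. This corresponds to a distance $\sqrt{A+B}$. The two terms in $H$ come from forks with one end and with both ends near $S$. The details are in Appendix~\ref{app:selfsimilar}.\hfill$\square$

\begin{remark}
An interval is self-similar with $b=2$. A central Cantor set with contraction ratio $r\le1/3$ has $b=(1-r)/(1-2r)$. Indeed, rescale the smallest construction interval containing a triple to $[0,1]$. One gap is then at most $r$ and the other is at least $1-2r$, with equality for $(0,r,1-r)$. So every $b\in(1,2]$ occurs. For $r=1/4$, the optimum changes from $\sqrt A+\sqrt{A+B}$ to $\frac32\sqrt{A+B}$ at $B=3A$.

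Sets that uniformly avoid three-term progressions, in the sense of Fraser, Saito and Yu~\cite{FSaY}, have $b<2$. Fraser, Shmerkin and Yavicoli~\cite{FShY} construct self-similar sets of this kind with Hausdorff dimension arbitrarily close to one.
\end{remark}

\subsection{Consequences at individual distributions}

Finally, we fix $\alpha$ and $P$, and let $n\to\infty$. Put
\[
\gamma(P)=\limsup_{n\to\infty}\frac{w_e(n,P)}{\sigma\sqrt{2\log\log n/n}} .
\]

\begin{corollary}\label{cor:pointwise}
The following statements hold at every fixed $\alpha\le1/4$.
\begin{enumerate}
\item[(a)] For any CS for the reference family, $w_e(n,P_m)=O(n^{-1/2})$ holds for at most countably many $m\in\Theta$. For every countable $S\subset J$, some mixture betting CS has $w_e(n,P)=O(n^{-1/2})$ at each $P\in\cP(S)$.
\item[(b)] Let $S\subset J$ be self-similar. Any CS for the reference family has $\gamma(P_y)\ge b(S)\sqrt{1-2\alpha}$ for all $y\in S$ outside a relatively meager set. For every $\eta>0$, some mixture betting CS has $\gamma(P)\le b(S)+\eta$ at each $P\in\cP(S)$.
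\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:pointwise}. Part (a) is a time-uniform relative of Vovk's countability theorem for points of superefficiency~\cite{Vovk}. It shows that the rate $n^{-1/2}$ in~\cite{SR} cannot be raised by any bound that treats one distribution at a time, although each CS misses this rate at all but countably many members of the family.

\section{Conclusion}

For small widths and nondegenerate variances, one inequality describes which effective widths are jointly attainable, and mixtures of bets attain all of them up to the stated slack. The logarithmic term is governed by the number of scales occupied by the means of interest. The leading constant also depends on their arithmetic structure.

Several questions remain. At fixed $\alpha$, our bounds on expectations differ by the factor $1-2\alpha$. Some dependence of this kind is unavoidable, because a CS may report the empty set with probability close to $\alpha$, but we have not found the exact one. Our targets depend on $P$ only through its mean and variance. The constants $K$ are not optimized, and we give no efficient algorithm for the priors of a general target.

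\appendix

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

The natural parameter $\theta(m)$ of the reference family satisfies $\theta'(m)=1/\sigma_m^2$. Let $y\in J$ and $d=|y-m|$. Under $P_y$, the variable $\log(dP_y/dP_m)$ therefore has mean $(1+o(1))d^2/(2\sigma_y^2)$ and variance $(1+o(1))d^2/\sigma_y^2$ as $d\to0$, uniformly in $y$. Choose $\delta$ so that $d\le2\delta$ implies $m\in\Theta$ and
\begin{equation}\label{eq:llr}
\E_y\Big[\log\frac{dP_y}{dP_m}\Big]\le\Big(1+\frac\eps4\Big)\frac{d^2}{2\sigma_y^2},\qquad
\mathrm{Var}_y\Big[\log\frac{dP_y}{dP_m}\Big]\le\frac{2d^2}{\sigma_y^2}.
\end{equation}

\paragraph{Step 1: The budget of one candidate.} The next lemma is a form of the scale-by-scale change of measure behind the lower bounds in~\cite{Farrell,CLQ}.

\begin{lemma}\label{lem:kraft}
Let $\tau$ be a stopping time with $\Prob_m(\tau<\infty)\le\alpha$. Let $y_1,\ldots,y_r\in J$ have distances $d_i=|y_i-m|\in(0,2\delta]$ with $d_{i+1}\le d_i/2$. Suppose that $\Prob_{y_i}(\tau\le2\sigma_{y_i}^2t_i)\ge\alpha+\eps$ for some $t_i\in(0,\infty)$. Then
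\[
\sum_{i=1}^r\exp\big(-(1+\eps)t_id_i^2\big)\le K_1\alpha,
\]
where $K_1\ge1$ depends only on $\eps$ and $\sigma_0$.
\end{lemma}

\begin{proof}
Fix $i$ and omit it from the notation. Put $u=td^2$, $n=\lfloor2\sigma_y^2t\rfloor$ and $\kappa=\eps^2\sigma_0^2/2$. By~\eqref{eq:llr} and Pinsker's inequality, the laws of the first $\lfloor\kappa/d^2\rfloor$ observations under $P_y$ and $P_m$ are within total variation distance $\eps/2$. Hence $\Prob_y(\tau\le\kappa/d^2)\le\alpha+\eps/2$. The event $E=\{\kappa/d^2<\tau\le n\}$ thus has $\Prob_y(E)\ge\eps/2$.

Under $P_y$, the log-likelihood ratio of the first $n$ observations has mean at most $(1+\eps/4)u$ and variance at most $4u$. By Chebyshev's inequality, with probability at least $1-\eps/4$ it is at most
\[
(1+\eps/4)u+4\sqrt{u/\eps}\le(1+\eps/2)u+16/\eps^2 .
\]
Changing measure gives $\Prob_m(E)\ge(\eps/4)\exp(-(1+\eps/2)u-16/\eps^2)$. On $E$ we have $\tau d^2\le2\sigma_y^2u\le u/2$. Therefore
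\[
e^{-(1+\eps)u}\le\frac4\eps\,e^{16/\eps^2}\,\E_m\Big[\mathbf 1\{\kappa<\tau d^2<\infty\}\,e^{-\eps\tau d^2}\Big].
\]
Now sum over $i$. For finite $\tau$, consecutive numbers $\tau d_i^2$ differ by a factor of at least $4$. So the sum inside the expectation is at most $\mathbf 1\{\tau<\infty\}\sum_{l\ge0}\exp(-\eps\kappa4^l)$.
\end{proof}

\paragraph{Step 2: A strategy for the statistician.} Let $\tau_m=\inf\{n:m\notin C_n\}$, so that $\Prob_m(\tau_m<\infty)\le\alpha$ for $m\in\Theta$. Consider a fork $(x,y,z)$ of span $w$. If $t(y,w)=\infty$, any admissible end is free. Otherwise put $n=2\sigma_y^2t(y,w)$, and call a point $m$ \emph{exposed} if $\Prob_y(\tau_m\le n)\ge\alpha+\eps$. The point $y$ is not exposed.

We claim that, for some admissible end $v$, every point of $[v\pm\eps^2w]$ is exposed. Suppose not. If $x$ is admissible, let $x'$ be an unexposed point of $[x\pm\eps^2w]$; otherwise let $x'=y$. Define $z'$ in the same way. At most one end is inadmissible, so
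\[
z'-x'\ge(1-\eps-\eps^2)w>(1-2\eps)w .
\]
On the event $\{T_{(1-2\eps)w}\le n\}$, one of $\tau_{x'}$ and $\tau_{z'}$ is thus at most $n$. As neither point is exposed, this event has probability less than $2\alpha+2\eps$. This contradicts~\eqref{eq:hyp} and proves the claim. The statistician picks such an end $v$.

\paragraph{Step 3: The total payment.} Consider any finite play under this strategy, and let $m$ lie in its last arena. Ignore the rounds with an infinite target. The point $m$ is exposed in all remaining rounds. By Lemma~\ref{lem:game}(d), Lemma~\ref{lem:kraft} applies to $\tau_m$ with $t_i=t(y_i,w_i)$, and $d_i\le(1+\eps)|y_i-v_i|$. Since $(1+\eps)^3\le1+4\eps$, we obtain
\[
\sum_i\exp\big(-(1+4\eps)\,t(y_i,w_i)\,(y_i-v_i)^2\big)\le K_1\alpha .
\]
Hence $V_\eps((1+4\eps)t)\le K_1\alpha$. Lemma~\ref{lem:game}(c) with $K=\eps^{-2}\log K_1$ completes the proof.\hfill$\square$

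\section{Proof of the upper bound (Theorem~\ref{thm:upper})}\label{app:upper}

Choose $\delta\le\sigma_0^2/2$ so small that
\begin{equation}\label{eq:delta}
\frac{1+\eps+2\delta/\sigma_0^2}{1-\delta/\sigma_0^2}\le1+2\eps .
\end{equation}
Let $j$ be the least integer with $2^{-j}\le\eps^2/4$, and let $k_0$ be the scale of $w_0$.

\paragraph{Step 1: The priors.} Let $Q_k(m)$ be the closure of the union of the half-open dyadic interval of length $2^{-k}$ containing $m$ and its two neighbors. These intervals decrease in $k$, and
\[
[m\pm2^{-k}]\subset Q_k(m)\subset[m\pm2^{1-k}].
\]
For $k\ge k_0$, define
\[
q_m(k)=\frac{V_\eps(t;Q_{k-j}(m))-V_\eps(t;Q_{k+j}(m))}{4j\alpha}\ge0 .
\]
This is a step function of $m$. All values of the game lie in $[0,\alpha]$, so telescoping gives $\sum_kq_m(k)\le1/2$. Let $G_k$ be the uniform distribution on $[-2^{-k}/\sigma_0^2,\,2^{-k}/\sigma_0^2]\subset[-1,1]$. We use the priors
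\[
\pi_m=\sum_{k\ge k_0}q_m(k)\,G_k+\Big(1-\sum_{k\ge k_0}q_m(k)\Big)G_{k_0+1}.
\]

They have the following property. Every fork has an admissible end $v$ such that
\begin{equation}\label{eq:funded}
q_v(k)\ge\frac{c(v)}{4j\alpha},\qquad\text{where $k$ is the scale of }|y-v| .
\end{equation}
To see this, take the end given by Lemma~\ref{lem:game}(a) for $I=[x-\eps^2w,z+\eps^2w]$. Since $\eps w\le2^{-k}<2w$, we have $Q_{k-j}(v)\supset I$ and $Q_{k+j}(v)\subset[v\pm\eps^2w]$. Monotonicity of the value gives~\eqref{eq:funded}.

\paragraph{Step 2: Growth of the wealth.} We localize the mixture near the optimal bet, as in~\cite{OJ,Orabona}. Fix $P\in\cP(S)$ and $w\le w_0$ with $t(\mu,w)<\infty$. Define
\[
E_n=\Big\{\Big|\frac1n\sum_{i=1}^nX_i-\mu\Big|\le\eps^2w,\quad\frac1n\sum_{i=1}^n(X_i-\mu)^2\le(1+\eps)\sigma^2\Big\}.
\]
Let $v\in[0,1]$ be such that $d=|\mu-v|\in[\eps w,w_0]$, and let $k$ be the scale of $d$. Consider the bets $\lambda=a(\mu-v)/\sigma^2$ with $a\in[1-\eps,1]$. They lie in the support of $G_k$, and their total mass is at least $\eps\sigma_0^2/(4\sigma^2)\ge\eps\sigma_0^2$.

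We have $(X_i-v)^2\le(X_i-\mu)^2+2d$, and $\log(1+s)\ge s-s^2/(2(1-|s|))$ for $|s|<1$. Together with~\eqref{eq:delta}, these give, on $E_n$,
\[
\frac1n\sum_{i=1}^n\log\big(1+\lambda(X_i-v)\big)\ge\frac{d^2}{2\sigma^2}\big(2a(1-\eps)-a^2(1+2\eps)\big)\ge(1-5\eps)\frac{d^2}{2\sigma^2}.
\]
Choose $K_2$ with $\eps\sigma_0^2e^{K_2\eps^2}=4j$, and put
\[
n^*=(1+10\eps)\,2\sigma^2\big(t(\mu,w)+K_2/w^2\big).
\]
Note that $(1+10\eps)(1-5\eps)\ge1$. So for $n\ge n^*$, on $E_n$, these bets alone give
\begin{equation}\label{eq:growth}
\int\prod_{i=1}^n\big(1+\lambda(X_i-v)\big)\,G_k(d\lambda)\ge4j\,e^{t(\mu,w)d^2}.
\end{equation}

\paragraph{Step 3: The width.} Fix $n\ge n^*$ and suppose that $E_n$ occurs. We show that $|C_n|\le w$.

First let $m\in[0,1]$ satisfy $|m-\mu|>w_0/2$. Let $v$ be the point between $\mu$ and $m$ at distance $w_0/2$ from $\mu$. For the bets used in~\eqref{eq:growth}, replacing $v$ by $m$ increases every factor. Moreover, $\pi_m\ge\frac12G_{k_0+1}$. By Lemma~\ref{lem:game}(b),
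\[
W_n(m)\ge2j\,e^{t(\mu,w)w_0^2/4}\ge1/\alpha .
\]
Hence $C_n\subset[\mu\pm w_0/2]$.

Now suppose that $|C_n|>w$. Then there are $x\le\mu\le z$ in $C_n\cup\{\mu\}$ with $w'=z-x\in(w,w_0]$. Let $v$ be the end of the fork $(x,\mu,z)$ given by~\eqref{eq:funded}. It satisfies $d=|\mu-v|\ge\eps w'$, so $v\ne\mu$ and $v\in C_n$. On the other hand,~\eqref{eq:funded} and~\eqref{eq:growth} give
\[
W_n(v)\ge\frac{e^{-t(\mu,w')d^2}}{4j\alpha}\cdot4j\,e^{t(\mu,w)d^2}\ge\frac1\alpha,
\]
because $t(\mu,\cdot)$ is nonincreasing. This contradicts $v\in C_n$.

\paragraph{Step 4: The expectation.} By Step~3 and Hoeffding's inequality, for $n\ge n^*$,
\[
\Prob(T_w>n)\le\Prob(E_n^c)\le2e^{-2n\eps^4w^2}+e^{-2n\eps^2\sigma_0^4}.
\]
Summing over $n$ gives $\E_P[(T_w-n^*)_+]\le1+\eps^{-4}w^{-2}+\eps^{-2}\sigma_0^{-4}$. The theorem follows from the definition of $n^*$.\hfill$\square$

\section{Details of the instantiations (Section~\ref{sec:examples})}

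The lower bounds share one reduction. Suppose that a CS for the reference family satisfies $w^2\E_y[T_w]\le2\sigma_y^2L$ for all $y\in S$ and all positive $w\in[w_1,w_0]$. Put
\[
L'=\frac{(1+4\eps)L}{(1-2\eps)^2(1-2\alpha-2\eps)}+K,
\]
with $K$ from Theorem~\ref{thm:lower}. By that theorem and~\eqref{eq:hypmean},
\begin{equation}\label{eq:reduction}
V_\eps(t')\le\alpha,\qquad\text{where }t'(y,w)=\begin{cases}L'/w^2,&2w_1\le w\le w_0,\\ \infty,&w<2w_1.\end{cases}
\end{equation}
If~\eqref{eq:reduction} forces $\sqrt{L'}\ge h-K'$ for some $h,K'\ge0$, then $L'\ge(1-\eps)h^2-K'^2/\eps$. For $\eps$ small in terms of $\eta$, this gives $L\ge(1-2\alpha-\eta)h^2-K''$, with $K''$ depending only on $\eta$ and $K'$. It therefore suffices to bound $\sqrt{L'}$ up to an additive constant.

\subsection{Proof of Theorem~\ref{thm:anyset}}\label{app:anyset}

\paragraph{Lower bound.} Let $j$ be as in Appendix~\ref{app:upper}. First suppose $M<\infty$, and take a point $m$ with $M$ distances of distinct scales. Delete the distances outside $[2w_1,w_0/2]$, of which there are at most four. Then keep every $(j+1)$-th one. This leaves points $y_1,\ldots,y_r\in S$ with $r\ge(M-4)/(j+1)$, whose distances $d_i=|y_i-m|$ satisfy $d_{i+1}\le\eps^2d_i/4$.

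Suppose $r\ge1$, and put
\[
a=\frac{\sqrt{A+\log r}}{\sqrt A+\sqrt{A+\log r}}\in[1/2,1).
\]
In round $i$, Nature plays the fork with one end at $m$, middle point $y_i$, and span $d_i/a\in[2w_1,w_0]$. If the statistician picks $m$, the next fork fits, since it lies with its margins within $4d_{i+1}\le\eps^2d_i$ of $m$.

If she picks $m$ in all $r$ rounds, she pays $re^{-L'a^2}$. If she ever picks the other end, she pays at least $e^{-L'(1-a)^2}$. By~\eqref{eq:reduction}, one of these two amounts is at most $\alpha$. In either case,
\[
\sqrt{L'}\ge\sqrt A+\sqrt{A+\log r}.
\]
By Lemma~\ref{lem:game}(b), this inequality always holds with $1$ in place of $r$. Since $\max\{1,r\}\ge M/(5(j+1))$, we conclude that
\begin{equation}\label{eq:first}
\sqrt{L'}\ge\sqrt A+\sqrt{A+\log M}-\sqrt{\log(5(j+1))}.
\end{equation}
If $M=\infty$, then $r$ can be arbitrarily large, so no finite $L$ is possible.

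\paragraph{Upper bound.} Assume $M<\infty$. Let $t(y,w)=4w^{-2}\log((M+2)/\alpha)$ for $w\ge w_1$, and let $t=\infty$ otherwise. The statistician always picks an end farthest from $y$. A round with span at least $w_1$ then costs at most $\alpha/(M+2)$, and the other rounds are free.

By Lemma~\ref{lem:game}(d), the distances $d_i$ of the costly rounds lie in $[0.45w_1,1.1w_0]$ and decrease by factors of at least $4$. They have distinct scales, and at most two lie outside $[w_1,w_0]$. So there are at most $M+2$ costly rounds, and $V_\eps(t)\le\alpha$. Apply Theorem~\ref{thm:upper} with $\eps=\eta/10$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:selfsimilar}}\label{app:selfsimilar}

Write $b=b(S)$.

\paragraph{Part (a).} Choose $\rho\in(0,1)$ with $(1+\rho)^3\le1+\eta$. Put $\eps=\rho/10$ and $t(y,w)=(1+\rho)^2H(w)^2/w^2$. Consider the fork played in round $i$, with span $w$. Each span is at most $2\eps^2<1/e$ times the previous one, so $B(w)\ge\log i$. Put
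\[
D=\sqrt{A+B(w)},\qquad u=\frac{w}{(1+\rho)H(w)},
\]
so that an end $v$ costs $\exp(-(y-v)^2/u^2)$.

If the larger gap of the fork is at least $(1+\rho/2)Du$, the statistician picks the corresponding end. She pays at most $e^{-(1+\rho)D^2}\le\alpha\,i^{-1-\rho}$.

Otherwise both gaps are less than $(1+\rho/2)Du$, and so $w<3Du$. Since also $w\ge(1+\rho)(\sqrt A+D)u$, both gaps exceed $(\sqrt A+\rho D/2)u$. Hence both exceed $\rho w/6$, so both ends are admissible, and each costs at most $\alpha$. Suppose that both possible next arenas meet $S$, at points $x'$ and $z'$. Then $x'<y<z'$, and the definition of $b$ gives
\[
(1-2\eps^2)w\le z'-x'\le b\big((1+\rho/2)Du+\eps^2w\big)\le\Big(\frac{1+\rho/2}{1+\rho}+2\eps^2\Big)w\le\Big(1-\frac\rho4+2\eps^2\Big)w .
\]
This is impossible for $\eps=\rho/10$. So she can pick an arena that misses $S$. No fork fits in it, and the game ends.

Altogether $V_\eps(t)\le\alpha(1+\sum_{i\ge1}i^{-1-\rho})$. By Lemma~\ref{lem:game}(c), adding a constant multiple of $w^{-2}$ to $t$ makes the value at most $\alpha$. Theorem~\ref{thm:upper} now gives (a).

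\paragraph{Part (b).} Let $\kappa$ be the smallest contraction ratio of the similarities defining $S$. For $v\in S$ and $s\in(0,1]$, follow a nested sequence of iterated images of $S$ containing $v$, until the ratio is first at most $s$. This shows that
\begin{equation}\label{eq:copy}
S\cap[v\pm s]\text{ contains a similar copy of $S$ with ratio at least }\kappa s .
\end{equation}
In particular, for every such $s$, some point of $S$ has distance from $v$ between $\kappa s|S|/2$ and $s$, where $|S|$ is the diameter. As $M\ge1$, it follows that $\log M\ge B(w_1)-K_S$. Here and below, $K_S$ denotes a constant depending only on $S$ and $\eps$. By~\eqref{eq:first},
\[
\sqrt{L'}\ge\sqrt A+\sqrt{A+B(w_1)}-K_S .
\]
This handles the first term of $H(w_1)$. It also proves (b) when $B(w_1)$ is bounded by a constant, because $b\le2$.

For the second term, put $\beta=(1-\eps)b$. Fix $x<y<z$ in $S$ with
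\begin{equation}\label{eq:triple}
z-x>\beta\max\{y-x,\,z-y\}.
\end{equation}
Nature starts from $[v\pm w_0/2]$ for some $v\in S$. In an arena $[v\pm s]$ with $v\in S$, she uses~\eqref{eq:copy} to play a copy of this triple inside $S\cap[v\pm s/2]$. This fork fits, and its span is at least $\kappa s(z-x)/2$. Both of its ends lie in $S$, so she can continue whichever end is chosen.

The ratios of successive spans are bounded below in terms of $S$ and $\eps$. Hence, once $B(w_1)$ exceeds a constant, at least $e^{B(w_1)-K_S}$ rounds have span in $[2w_1,w_0]$. Each costs at least $e^{-L'/\beta^2}$. By~\eqref{eq:reduction},
\begin{equation}\label{eq:second}
L'\ge(1-\eps)^2b^2\big(A+B(w_1)-K_S\big).
\end{equation}
Taking $\eps$ small in terms of $\eta$ proves (b).\hfill$\square$

\medskip
Since~\eqref{eq:triple} is strict, Nature may perturb each middle point slightly. Thus~\eqref{eq:second} still holds if the bound on $\E_y[T_w]$ is assumed only for $y$ in a set whose closure contains $S$.

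\subsection{Proof of Corollary~\ref{cor:pointwise}}\label{app:pointwise}

\paragraph{Part (a).} If $y\in J$ and $w_e(n,P_y)=O(n^{-1/2})$, then for all large integers $l$, the point $y$ belongs to
\[
S_l=\{y\in J:\ \E_y[T_w]\le l/w^2\text{ for all }w\le1/l\}.
\]
Take $w_1=0$ and $w_0=1/l\le\delta$. If $S_l$ were infinite, an accumulation point would give $M=\infty$, contradicting the lower bound of Theorem~\ref{thm:anyset}. So $S_l$ is finite. Countably many intervals $J$ cover $\Theta$, which proves the first claim.

For $S=\{y_1,y_2,\ldots\}$, take $t(y_i,w)=4w^{-2}\log(2^i/\alpha)$. The statistician picks an end farthest from the middle point, and pays at most $\alpha2^{-i}$ when that point is $y_i$. The next arena excludes $y_i$, so no middle point occurs twice. Hence $V_\eps(t)\le\alpha$, and Theorem~\ref{thm:upper} gives the second claim.

\paragraph{Part (b).} As $w\to0$, we have $B(w)\sim\log\log(1/w)$ and $H(w)^2\sim b^2\log\log(1/w)$. The upper bound follows by inverting Theorem~\ref{thm:selfsimilar}(a).

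For the lower bound, fix $0<g<b\sqrt{1-2\alpha}$. If $y\in S$ and $\gamma(P_y)<g$, then for all large $l$, the point $y$ belongs to
\[
S_l=\big\{y\in S:\ w^2\,\E_y[T_w]\le2\sigma_y^2g^2\log\log(1/w)\text{ for all }w\le1/l\big\}.
\]
Suppose that the closure of $S_l$ contains a nonempty relatively open subset of $S$. By~\eqref{eq:copy}, it contains a similar copy of $S$, which is self-similar with the same balance. Apply~\eqref{eq:second} to this copy, using the observation that ends Appendix~\ref{app:selfsimilar}, with $w_0=\min\{\delta,1/l\}$ and $L=g^2\log\log(1/w_1)$. Letting $w_1\to0$ and then $\eps\to0$ gives $g^2\ge(1-2\alpha)b^2$, a contradiction. So each $S_l$ is nowhere dense in $S$. A union over $l$ and rational $g$ completes the proof.\hfill$\square$

\end{document}
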